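# Separating the Sketch from the Kernel: Asymptotic Min–Max Formulas for the Rank and Log-Determinant of Random Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact error formulas for randomized sketching usually apply when the answer depends on the data only through a spectrum. Very sparse sketches do not have this property. We study a sketched matrix as a sum $Z=\sum_{i=1}^N a_ib_i^T$, where one family of vectors describes the sketch and the other describes the kernel. For bounded i.i.d. $a_i$ and arbitrary bounded $b_i$, we express $\mathbb E\log\det(I+Z^TZ)$ by a min–max formula in which the two families appear separately. The additive error is $\widetilde O(N^{5/6})$, is logarithmic in the norms, and does not depend on the dimensions. A scalar version gives the rank over any field, and also holds when the $a_i$ are an arbitrary list in random order. We deduce that coordinate subspaces are the worst case for the rank of every sketch with i.i.d. rows, up to $\widetilde O(k^{5/6})$ for subspaces of dimension $k$. Likewise, diagonal $n$-by-$n$ kernel matrices are the worst case for the log-determinant, up to $\widetilde O(n^{5/6})$, when the rows are bounded. For an accumulation of a fixed or slowly growing number of sub-sampling matrices, we obtain to leading order the worst-case number of directions captured at a given incoherence, and the variance of sketched kernel ridge regression with a small jitter.

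## 1 Introduction

Kernel ridge regression (KRR) can be accelerated by compressing its $n$-by-$n$ kernel matrix $K$ with a sketching matrix $S\in\mathbb R^{n\times d}$. Sparse sketches are cheap to apply, but their accuracy depends on the eigenvectors of $K$. Chen and Yang (2021) studied this trade-off by accumulating $m$ sub-sampling matrices. Up to logarithmic factors, they showed that it suffices for $d$ to exceed the statistical dimension and for $md$ to exceed an incoherence $M$. Their experiments already succeed with $m=4$. Sufficient conditions with unspecified constants cannot say how much is lost at such a value of $m$, or which kernels lose the most.

The same difficulty arises for other sparse sketches. Recent work gives subspace embeddings of optimal dimension with logarithmically many non-zero entries per row (Heidary, 2026; Tikhomirov, 2026), and studies the smallest singular value separately (Beretta et al., 2026). With constant sparsity and proportional dimension, embedding guarantees fail in general, as discussed by Heidary (2026). It then becomes natural to ask how many directions survive and how large the surviving singular values are.

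Precise asymptotics are known under assumptions such as dense entries, delocalized singular vectors, or asymptotic freeness (Dobriban and Liu, 2019; Yang et al., 2021; LeJeune et al., 2024). The resulting formulas are spectral. In contrast, one CountSketch can retain 63%, 84% or 86% of the rank of three kernel matrices with identical spectra (Section 4.2).

We identify a summary that replaces the spectrum. Give the vectors of a family independent random weights, and record the expected log-determinant as a function of the weight distribution. One such function for the kernel and one for the sketch determine the log-determinant of the sketched matrix to leading order. For the rank, it is enough to know the expected ranks of random subsets.

Three lines of work are closest to ours.

- Au et al. (2021) proved that independent permutation-invariant matrices are asymptotically free over the diagonal. This describes limiting spectra beyond ordinary freeness, under norm or moment conditions. Weak convergence of spectra does not determine ranks, nor log-determinants with a vanishing ridge.
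- Tulino et al. (2010) obtained a three-term capacity formula for fading channels, in a setting where freeness holds. Our functional has the same form, with distributions in place of their scalar parameters.
- Ayre et al. (2020) and Coja-Oghlan et al. (2023) determined the rank of sparse random matrices. In our notation, both families then consist of multiples of coordinate vectors. We allow both families to be arbitrary.

Our proof uses the adaptive interpolation idea of Barbier and Macris (2019) and the pinning idea of Montanari (2008). We arrange the interpolation to preserve a stochastic order. This controls its errors and lets us finish with the fixed-point theorem of Tarski (1955), without any locally tree-like structure.

### 1.1 Our contributions

We prove min–max formulas for the log-determinant (Theorem 1) and the rank (Theorem 2) of a sum of $N$ outer products, with additive error $\widetilde O(N^{5/6})$. The first requires bounded vectors and one i.i.d. family. The second requires only that one family be i.i.d. or randomly ordered. Neither assumes incoherence or eigenvalue decay.

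The formulas identify worst-case inputs, up to errors of the same type, for sketches with i.i.d. rows (Theorem 3) and for accumulations (Theorem 4). They also give the degrees of freedom and the variance of sketched KRR with a jitter (Corollary 5).

For accumulations, $N=md$, so the error is $o(d)$ for fixed or slowly growing $m$, even when $d$ is a small power of $n$. For sketches with i.i.d. rows, $N=n$, so the formulas are informative when $d$ is well above $n^{5/6}$. The worst-case rank bound for these sketches holds for every $n$.

### 1.2 Paper outline

Section 2 fixes notation. Section 3 states the results, and Section 4 evaluates them on examples. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries and notations

Throughout, $C$ is an absolute constant that may change from line to line, and

$$\varepsilon_N:=N^{5/6}\sqrt{\log(2N)}.$$

### 2.1 Kernel ridge regression

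Let $Y\in\mathbb R^n$ be the response vector and $\lambda>0$ the regularization parameter. The fitted values of KRR and of sketched KRR are $HY$ and $H_SY$, where

$$H=K(K+n\lambda I)^{-1},\qquad H_S=KS\,(S^TK^2S+n\lambda S^TKS+\mu I)^{-1}S^TK.$$

The jitter $\mu>0$ makes the inverse well defined. Our errors depend on it only through $\log(1/\mu)$. Note that $0\preceq H_S\preceq I$ and $\operatorname{rank}H_S\le d$.

### 2.2 Sketching methods

We consider matrices

$$Z=\sum_{i=1}^N a_ib_i^T,\tag{1}$$

where the $a_i$ are random and the $b_i$ are fixed. Let $Q\succeq0$ be a fixed $n$-by-$n$ matrix. Three sketching models have the form (1) with i.i.d. $a_i$.

**Sketches with i.i.d. rows.** These include CountSketch, SparseStack, very sparse random projections and dense sign matrices. If $S$ has rows $s_i^T$, take $N=n$, $a_i=s_i$ and $b_i=Q^{1/2}e_i$. Then $Z=S^TQ^{1/2}$.

**Accumulations** (Chen and Yang, 2021). Let $N=md$. Draw i.i.d. indices $J_i$ with probabilities $p_1,\dots,p_n>0$ and independent uniform signs $\xi_i$, and set

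$$S=\sum_{i=1}^N\frac{\xi_i}{\sqrt{Np_{J_i}}}\,e_{J_i}e_{\lceil i/m\rceil}^T .$$

Take $a_i=\xi_iQ^{1/2}e_{J_i}/\sqrt{Np_{J_i}}$ and $b_i=e_{\lceil i/m\rceil}$. Then $Z=Q^{1/2}S$.

In both models, $\det(I+Z^TZ)=\det(I+S^TQS)$.

**Any fixed sketch of i.i.d. data.** Let $a_i$ be the feature vector of the $i$-th observation and $b_i^T$ the $i$-th row of $S$. Then $Z^TZ=S^TKS$.

## 3 A unified formula for random sketches

### 3.1 Introduction to the formula

**Definition 3.1** (Profiles). *For distributions $\pi,\nu$ on $[0,R]$, the volume profiles of the two families are*

$$V_a(\pi)=\mathbb E\log\det\Big(I+\sum_{i=1}^Nw_ia_ia_i^T\Big),\qquad V_b(\nu)=\mathbb E\log\det\Big(I+\sum_{i=1}^Nv_ib_ib_i^T\Big),$$

*where $w_i\sim\pi$ and $v_i\sim\nu$ are independent of each other and of the vectors. The rank profile $r_a(x)$ is the expected rank of the family obtained by keeping each $a_i$ independently with probability $x$. We define $r_b(y)$ in the same way.*

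For accumulations, $V_a$ and $r_a$ describe plain sub-sampling with weighted or thinned landmarks. The grouping of landmarks into columns enters only through

$$V_b(\nu)=d\,\mathbb E\log(1+v_1+\dots+v_m),\qquad r_b(y)=d\big(1-(1-y)^m\big).\tag{2}$$

### 3.2 A unified analysis of volume and rank

**Theorem 1** (Log-determinant formula). *Let $a_1,\dots,a_N$ be i.i.d. and let $b_1,\dots,b_N$ be fixed, in Euclidean spaces of any dimensions. Assume $\|a_i\|^2,\|b_i\|^2\le R$, where $R\ge2$. Define*

$$\mathcal V=\inf_\nu\sup_\pi\Big\{V_a(\pi)+V_b(\nu)-N\iint\log(1+wv)\,\pi(dw)\,\nu(dv)\Big\},$$

*where $\pi$ and $\nu$ range over distributions on $[0,R]$. Then*

$$\big|\mathbb E\log\det(I+Z^TZ)-\mathcal V\big|\le C\varepsilon_N\log R.$$

**Remark.** By rescaling, the theorem evaluates $\sum_j\log(1+t\sigma_j(Z)^2)$ for every $t>0$. This is the Shannon transform of the singular values. All quantities are continuous functions of Gram matrices, so truncating an orthonormal expansion extends the theorem to separable Hilbert spaces.

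**Theorem 2** (Rank formula). *Let the vectors have entries in any field, and let $b_1,\dots,b_N$ be fixed. Suppose $a_1,\dots,a_N$ is either a uniformly random ordering of a fixed list, or an i.i.d. sequence (finitely supported unless the field is $\mathbb R$). Define*

$$\mathcal R=\min_{y\in[0,1]}\max_{x\in[0,1]}\{r_a(x)+r_b(y)-Nxy\}.$$

*Then*

$$|\mathbb E\operatorname{rank}Z-\mathcal R|\le C\varepsilon_N .$$

*The value $\mathcal R$ is unchanged if $\min_y\max_x$ is replaced by $\min_x\max_y$. Moreover, $\mathbb E\operatorname{rank}(W_0+Z)\ge\mathcal R-C\varepsilon_N$ for every fixed matrix $W_0$.*

**Remark.** In particular, Theorem 2 gives the rank of $A\Pi B^T$ for any two matrices $A,B$ with $N$ columns and a uniform permutation matrix $\Pi$.

Since the families appear separately, an inequality between two profiles of the kernel carries over to every sketch in the class.

**Theorem 3** (Worst-case inputs). *Let $S\in\mathbb R^{n\times d}$ have i.i.d. rows $s_1^T,\dots,s_n^T$.*

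*(a) Let $K\succeq0$, and let $\Sigma$ be the diagonal matrix of its eigenvalues. If $\|s_i\|^2\le R$ and $\|K\|_{op}\le R$, where $R\ge2$, then*

$$\mathbb E\log\det(I+S^TKS)\ge\mathbb E\log\det(I+S^T\Sigma S)-C\varepsilon_n\log R.$$

*(b) For every $n$ and every $U\in\mathbb R^{n\times k}$ of rank $k$,*

$$\mathbb E\operatorname{rank}(S^TU)\ge\mathbb E\operatorname{rank}[s_1,\dots,s_k]-C\varepsilon_k .$$

The expectation on the right of (b) is the value attained by a coordinate subspace.

### 3.3 Consequences for accumulations and KRR

For $m\ge2$, write $h_m(z)=1-mz^{m-1}+(m-1)z^m$.

**Theorem 4** (The trade-off between $d$ and $m$). *Let $S$ be an accumulation with $m\ge2$. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns and rows $u_j^T$. Let $r_a$ be the rank profile of $u_{J_1},\dots,u_{J_{md}}$. Then*

$$\Big|\mathbb E\operatorname{rank}(U^TS)-\min_{z\in[0,1]}\{r_a(z^{m-1})+d\,h_m(z)\}\Big|\le C\varepsilon_{md}.\tag{3}$$

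*If $\max_j\|u_j\|^2/p_j\le M$, then*

$$\mathbb E\operatorname{rank}(U^TS)\ge\min_{z\in[0,1]}\Big\{k\big(1-e^{-mdz^{m-1}/M}\big)+d\,h_m(z)\Big\}-C\varepsilon_{md}.\tag{4}$$

*Equality holds in (4), up to $C\varepsilon_{md}$, in the clustered case. Here there are $k$ disjoint sets of indices, each of sampling probability $1/M$, with $u_j=\sqrt{Mp_j}\,e_l$ on the $l$-th set and $u_j=0$ outside these sets.*

Chen and Yang (2021) used unbalanced clusters to illustrate high incoherence. Theorem 4 shows that small clusters are extremal for the number of captured directions.

**Remark.** For a flat spectrum, this determines the approximation error of KRR. Let $K=\theta UU^T$ and let $\mu\to0$. Then $H_S$ tends to $\theta/(\theta+n\lambda)$ times the projection onto the range of $UU^TS$. If $Y$ is independent of $S$ and $\mathbb E[U^TYY^TU]=\tau I$, the limiting error is

$$\mathbb E\|(H-H_S)Y\|^2=\tau\Big(\frac{\theta}{\theta+n\lambda}\Big)^2\big(k-\mathbb E\operatorname{rank}(U^TS)\big).$$

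For a general spectrum we use Theorem 1. Let $\mathcal V(Q)$ be its min–max value in either of the first two models of Section 2.2. For $\Theta\succeq0$, set

$$Q_\Theta=(K^2+n\lambda K+K\Theta K)/\mu,\qquad \Psi(\Theta)=\mathcal V(Q_\Theta)-\mathcal V(Q_0).$$

**Corollary 5** (Sketched KRR). *Let $K\succeq0$ be fixed, and let $S$ be an accumulation or have bounded i.i.d. rows. Choose $R\ge2$ so that the norm condition of Theorem 1 holds for $Q_{2I}$. Suppose $t:=(\varepsilon_N\log R/d)^{1/3}\le1$. Then, for every $0\preceq\Theta\preceq I$,*

$$\Big|\mathbb E\operatorname{tr}(\Theta H_S)-\frac{\Psi(t\Theta)}t\Big|\le Ctd,$$

$$\Big|\mathbb E\operatorname{tr}(\Theta H_S^2)-\frac{\Psi(t\Theta)+\Psi(tI)-\Psi(t\Theta+tI)}{t^2}\Big|\le Ctd.$$

With $\Theta=I$, these traces are the degrees of freedom of the estimator and its variance under unit noise. For accumulations, $t\to0$ whenever $m^5\log^3(2md)\log^6R=o(d)$. If the kernel is bounded, $\lambda,\mu\le1$ and $\min_jp_j\ge n^{-O(1)}$, then $\log R=O(\log(2n/\mu))$. The corollary does not resolve the bias for an individual regression function.

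## 4 Examples

The numbers below come from evaluating the formulas.

### 4.1 A small number of accumulations

Take $d=k\to\infty$ and sample by leverage scores, so that $M=k$. The worst-case fraction of directions captured is:

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| fraction | 0.632 | 0.838 | 0.939 | 0.979 |

The first entry is the coupon-collector value $1-e^{-1}$, and the others come from (4). Thus four accumulations lose about 2% of the directions with no oversampling in $d$.

### 4.2 Equal spectra with different answers

Let $S$ be a CountSketch with $n=2d$, so that $r_a(x)=d(1-e^{-2x})+O(1)$. Let $K=UU^T$ be a projection of rank $d$. Theorem 2 gives:

| Range of $K$ | Limit of $r_b(y)/d$ | Limit of $\mathbb E\operatorname{rank}(KS)/d$ |
|---|---|---|
| A coordinate subspace | $y$ | 0.632 |
| Span of the vectors $e_{2j-1}+e_{2j}$ | $1-(1-y)^2$ | 0.838 |
| General position | $\min(2y,1)$ | 0.865 |

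### 4.3 Sparse random matrices

Suppose each family consists of non-zero multiples of coordinate vectors, and the $a_i$ are randomly ordered. Then $Z$ is the weighted incidence matrix of a bipartite configuration model. If the left degrees are $\Delta_j$, then $r_a(x)=\sum_j(1-(1-x)^{\Delta_j})$, and similarly for $r_b$. Theorem 2 becomes the configuration-model form of the rank formula of Coja-Oghlan et al. (2023), with an explicit error.

## 5 Conclusion and future work

Under the assumptions of Theorems 1 and 2, the volume and rank of a sketched matrix are determined, up to $\widetilde O(N^{5/6})$, by two separate profiles. Worst-case questions about sparse sketches thereby reduce to comparisons of profiles.

Two extensions remain open. One is an error bound in terms of $d$ alone, which would cover arbitrarily large $m$. The other is a log-determinant formula when both families are fixed and only their matching is random.

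## References

Au, B., Cébron, G., Dahlqvist, A., Gabriel, F., and Male, C. (2021). Freeness over the diagonal for large random matrices. *Annals of Probability*, 49(1).

Ayre, P., Coja-Oghlan, A., Gao, P., and Müller, N. (2020). The satisfiability threshold for random linear equations. *Combinatorica*, 40.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174.

Beretta, L., Bombari, S., Glasgow, M., Meyer, R. A., Shin, K., and Woodruff, D. P. (2026). Optimal injectivity of the SparseStack. arXiv:2611.12867.

Chen, Y. and Yang, Y. (2021). Accumulations of projections—a unified framework for random sketches in kernel ridge regression. *AISTATS*.

Coja-Oghlan, A., Ergür, A. A., Gao, P., Hetterich, S., and Rolvien, M. (2023). The rank of sparse random matrices. *Random Structures & Algorithms*, 62(1).

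Dobriban, E. and Liu, S. (2019). Asymptotics for sketching in least squares regression. *NeurIPS*.

Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G., and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6(1).

Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly*, 60(3).

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4).

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2).

Tikhomirov, K. (2026). Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.

Toland, J. F. (1978). Duality in nonconvex optimization. *Journal of Mathematical Analysis and Applications*, 66(2).

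Tulino, A. M., Caire, G., Shamai, S., and Verdú, S. (2010). Capacity of channels with frequency-selective and time-selective fading. *IEEE Transactions on Information Theory*, 56(3).

Yang, F., Liu, S., Dobriban, E., and Woodruff, D. P. (2021). How to reduce dimension with PCA and random projections? *IEEE Transactions on Information Theory*, 67(12).

## Appendix: Proofs

We prove Theorems 1 and 2 together. The plan is to remove the terms $a_ib_i^T$ one at a time, replacing each by a weight on $a_i$ and a weight on $b_i$.

### A.1 States and residuals

The two models use the following notation.

- **Determinant model:** $\mathcal W=[0,R]$, $\ell(x,y)=\log(1+xy)$ and $\Lambda=(1+2R)^3$.
- **Rank model:** $\mathcal W=\{0,1\}$, $\ell(x,y)=xy$ and $R=\Lambda=1$.

Put $L=\ell(\Lambda,R)$. Then $1\le L\le C\log R$ in the first model and $L=1$ in the second. In both, $\ell$ is symmetric, $\ell(0,y)=0$, and

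$$0\le\ell(x,y')-\ell(x,y)\le\ell(x',y')-\ell(x',y)\qquad(x\le x',\ y\le y').\tag{5}$$

Let $\mathcal P$ be the set of distributions on $\mathcal W$, with the stochastic order $\le_{st}$. It is a complete lattice, since the supremum of a family is obtained by taking the infimum of its distribution functions. Write

$$\langle\pi,\nu\rangle=\iint\ell\,d\pi\,d\nu,\qquad\Phi(\pi,\nu)=V_a(\pi)+V_b(\nu)-N\langle\pi,\nu\rangle.$$

In the rank model we identify a Bernoulli law with its mean, and read $V_a,V_b$ as $r_a,r_b$.

A *state* consists of a matrix $W$ of the same shape as $Z$, a list of weighted left vectors $a$, and a list of weighted right vectors $b$. Weights lie in $\mathcal W\cup\{\Lambda\}$, and weight zero means that the vector is absent. To *link* $a$ and $b$ is to add $ab^T$ to $W$. To *pin* $a$ is to add it with weight $\Lambda$. Each state has a value $f$ and residuals $\alpha(a),\beta(b)\in\mathcal W$, defined as follows.

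In the determinant model, all vectors have squared norm at most $R$. Set $A=I+\sum waa^T$ and $B=I+\sum vbb^T$, and define

$$G=\begin{pmatrix}A&W\\-W^T&B\end{pmatrix},\qquad f=\log\det G,$$

$$\alpha(a)=a^T(A+WB^{-1}W^T)^{-1}a,\qquad\beta(b)=b^T(B+W^TA^{-1}W)^{-1}b.$$

In the rank model, let the columns of $A$ and $B$ be the left and right vectors of weight one, and define

$$G=\begin{pmatrix}W&A\\B^T&0\end{pmatrix},\qquad f=\operatorname{rank}G,$$

$$\alpha(a)=\mathbf 1\{a\notin\operatorname{im}A+W\ker B^T\},\qquad\beta(b)=\mathbf 1\{b\notin\operatorname{im}B+W^T\ker A^T\}.$$

Let $f_a$ be $\log\det A$ or $\operatorname{rank}A$, respectively, and define $f_b$ likewise. For a state with no weighted vectors we write $f(W)$. This equals $\log\det(I+W^TW)$ or $\operatorname{rank}W$.

**Lemma A.1.** *The following hold in both models.*

1. *Adding $a$ with weight $w$ increases $f$ by $\ell(w,\alpha(a))$. Adding $b$ with weight $v$ increases $f$ by $\ell(v,\beta(b))$.*
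2. *Raising left weights or lowering right weights decreases every $\alpha$ and increases every $\beta$.*
3. *Adding or removing one link or one weighted vector changes $f$ by at most $L$.*
4. *Write $\alpha=\alpha(a)$ and $\beta=\beta(b)$. Let $\beta^+$ be the residual of $b$ after pinning $a$, and let $\kappa=\ell(\Lambda,\beta^+)-\ell(\Lambda,\beta)\ge0$. The change $\Delta$ in $f$ caused by linking $a$ and $b$ satisfies*
$$|\Delta-\ell(\alpha,\beta)|\le\kappa+3\sqrt\kappa.$$
5. *$f\ge f_a+f_b$, with equality when $W=0$.*

*Proof.* Part 2 is immediate from the definitions.

*Determinant model.* Part 5 follows from $\det G=\det A\,\det(B+W^TA^{-1}W)$. Let $E$ have the two columns $(a;0)$ and $(0;b)$. Block inversion gives

$$E^TG^{-1}E=\begin{pmatrix}\alpha&-c\\c&\beta\end{pmatrix},\qquad c=b^TB^{-1}W^T(A+WB^{-1}W^T)^{-1}a.$$

By the determinant lemma, adding $a$ and $b$ with weights $w$ and $v$ multiplies $\det G$ by

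$$(1+w\alpha)(1+v\beta)+wvc^2,\tag{6}$$

which proves part 1. Linking them multiplies it by $\zeta^2$, where $\zeta=\sqrt{(1+c)^2+\alpha\beta}$.

The symmetric part of $G$ is at least $I$, so $\|G^{-1}\|_{op}\le1$. Hence $\alpha,\beta,|c|\le R$ and $\zeta\le1+2R$. A link is undone by linking $-a$ and $b$, so also $\zeta\ge(1+2R)^{-1}$. Together with part 1, this proves part 3.

Put $\zeta_0=\sqrt{1+\alpha\beta}$. By (6),

$$c^2=(e^\kappa-1)(\alpha+\Lambda^{-1})(\beta+\Lambda^{-1})\le(e^\kappa-1)\big(\alpha\beta+(1+2R)^{-2}\big)\le2(e^\kappa-1)\min(\zeta,\zeta_0)^2.$$

The triangle inequality gives $|\zeta-\zeta_0|\le|c|$. Using $e^\kappa-1\le\kappa e^\kappa$, we obtain

$$|\log\zeta^2-\log\zeta_0^2|\le2\log\big(1+\sqrt{2\kappa e^\kappa}\big)\le\kappa+3\sqrt\kappa.$$

This is part 4.

*Rank model.* Put $\hat a=(a;0)$ and $\hat b=(b;0)$. Then $\alpha=0$ exactly when $\hat a$ is in the column space of $G$, and $\beta=0$ exactly when $\hat b^T$ is in its row space. This gives part 1. Parts 3 and 5 are standard rank inequalities.

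For part 4, consider

$$G_\theta=\begin{pmatrix}G&\hat a\\\hat b^T&\theta\end{pmatrix}.$$

We have $\operatorname{rank}G_{-1}=1+f+\Delta$ and $\operatorname{rank}G_0=f+\alpha+\beta^+$. If $\alpha=1$ or $\beta=1$, elimination gives $\operatorname{rank}G_\theta=f+\alpha+\beta$ for all $\theta$, so $\Delta=\alpha\beta$.

Otherwise write $\hat a=Gz$ and $c=\hat b^Tz$. Then $\operatorname{rank}G_\theta=f+\mathbf 1\{\theta\ne c\}$. Thus $\Delta=-\mathbf 1\{c=-1\}$ and $\kappa=\mathbf 1\{c\ne0\}$, so $|\Delta|\le\kappa$. ∎

### A.2 Concavity of the profile

Consider the state with $W=0$ that contains $a_1,\dots,a_{N-1}$ with i.i.d. weights from $\pi$. Let $\Gamma(\pi)\in\mathcal P$ be the law of $\alpha(a_N)$ in this state. By Lemma A.1(2), $\Gamma$ reverses the stochastic order.

**Lemma A.2.** *Under the assumptions of Theorem 1 or Theorem 2, $V_a$ is concave, and $\pi$ maximizes $\Phi(\cdot,\Gamma(\pi))$.*

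*Proof.* Let $\psi(w_1,\dots,w_N)$ be the expectation of $f_a$ for given weights. It is symmetric by exchangeability, and $V_a(\pi)=\int\psi\,d\pi^{\otimes N}$. Fix $\pi'\in\mathcal P$, and put $\delta=\pi'-\pi$ and $\pi_s=\pi+s\delta$. Since $\delta$ has total mass zero, Lemma A.1(1) gives

$$\frac d{ds}V_a(\pi_s)=N\langle\delta,\Gamma(\pi_s)\rangle.\tag{7}$$

For the same reason,

$$\frac{d^2}{ds^2}V_a(\pi_s)=N(N-1)\,\mathbb E\iint J\,\delta(dw_1)\,\delta(dw_2),$$

where $J=f_a(w_1,w_2)-f_a(w_1,0)-f_a(0,w_2)+f_a(0,0)$ and the remaining weights are drawn from $\pi_s$.

In the rank model, $J$ vanishes unless $w_1=w_2=1$. In that case $J\le0$ by Lemma A.1(2), so the second derivative is non-positive.

In the determinant model, condition on $A=I+\sum_{i\ge3}w_ia_ia_i^T$ and set

$$\eta(a,w)=\frac{\sqrt w\,A^{-1/2}a}{\sqrt{1+w\,a^TA^{-1}a}},\qquad\eta_i=\eta(a_i,w_i).$$

These vectors have squared norm at most $R^2/(1+R^2)<1$. Hence

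$$J=\log\big(1-(\eta_1^T\eta_2)^2\big)=-\sum_{j\ge1}\frac1j(\eta_1^T\eta_2)^{2j},$$

with uniform convergence. Since $a_1,a_2$ are i.i.d. and independent of $A$, the conditional expectation of the double integral is

$$-\sum_{j\ge1}\frac1j\Big\|\mathbb E_a\int\eta(a,w)^{\otimes2j}\,\delta(dw)\Big\|^2\le0.$$

So $V_a$ is concave in both models. By (7), $V_a(\pi')\le V_a(\pi)+N\langle\pi'-\pi,\Gamma(\pi)\rangle$, which is the second claim. ∎

### A.3 An order-preserving interpolation

Fix a matrix $W_0$. Let $P=\lceil N^{5/6}\rceil$, $h=\lceil N^{2/3}\rceil$ and $T=N-P-h$. We may assume $T\ge1$. Otherwise $N$ is bounded, and the error estimates in both theorems follow from $f\ge0$, $f(Z)\le NL$ and $|\Phi|\le2NL$. Call $a'_j=a_{T+j}$, for $j\le P+h$, the *spare vectors*.

For $\nu\in\mathcal P$ and $0\le u\le P+h$, we define states $\mathcal S_0,\dots,\mathcal S_T$ and laws $\pi_1,\dots,\pi_T$ recursively. The state $\mathcal S_t$ consists of:

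- the matrix $W_0+\sum_{t<i\le T}a_ib_i^T$;
- the pinned vectors $a'_1,\dots,a'_u$;
- for each $i\le t$, the vector $a_i$ with weight $w_i\sim\pi_i$ and the vector $b_i$ with weight $v_i\sim\nu$.

Let $\mathcal C_t$ be $\mathcal S_{t-1}$ with the link $a_tb_t^T$ removed. Define $\pi_t$ as the unconditional law of $\beta(b_t)$ in $\mathcal C_t$. The laws $\pi_t$ are deterministic, and all weights are independent of each other and of the vectors. Put $\pi_t=\delta_0$ for $t>T$, and

$$\bar\pi^{u,\nu}=\frac1N\sum_{t=1}^N\pi_t .$$

We generate the weights by quantile functions, using the same uniform variables for all $(u,\nu)$. Induction on $t$ with Lemma A.1(2) then gives the following property.

**Monotonicity.** *Increasing $u$ or stochastically decreasing $\nu$ increases every $w_t$. It also decreases every residual $\alpha$ and increases every residual $\beta$ in $\mathcal C_t$. In particular, $\bar\pi^{u,\nu}$ increases stochastically.*

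**Proposition A.3.** *Let $\nu_0\ge_{st}\nu_1\ge_{st}\dots\ge_{st}\nu_{P+h}$. There is $u<P$ such that*

$$\mathbb Ef(W_0+Z)\ge\Phi(\bar\pi^{u,\nu_u},\nu_u)-CL\varepsilon_N .$$

*If $W_0=0$, the same $u$ satisfies $|\mathbb Ef(Z)-\Phi(\bar\pi^{u,\nu_u},\nu_u)|\le CL\varepsilon_N$.*

*Proof.* Run the construction with $(u,\nu_u)$ for each $u$. We show the dependence on $u$ by a superscript when needed.

*Step 1: replacing one link.* Fix $t\le T$ and $u<P$. Let $\alpha,\beta,\beta^+,\kappa$ be the quantities of Lemma A.1(4) for the pair $(a_t,b_t)$ in $\mathcal C_t^u$. By Lemma A.1(1,2) and (5),

$$0\le f(\mathcal S_t)-f(\mathcal C_t)-\ell(w_t,\alpha)-\ell(v_t,\beta)\le\kappa .$$

Let $\mathcal G$ be generated by the vectors and weights used in $\mathcal C_t^u$. For $y\in\mathcal W$, define

$$g(y)=\mathbb E[\ell(y,\alpha)\mid\mathcal G],\qquad\gamma(y)=\mathbb Eg(y).$$

The residual $\beta$ is $\mathcal G$-measurable. The weight $w_t$ has the same law as $\beta$ and is independent of $\alpha$. Therefore

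$$\mathbb E\ell(\alpha,\beta)=\mathbb Eg(\beta),\qquad\mathbb E\ell(w_t,\alpha)=\mathbb E\gamma(\beta),\qquad\mathbb E\ell(v_t,\beta)=\langle\pi_t,\nu_u\rangle.$$

Define $e_{t,u}=|\mathbb Ef(\mathcal S_t)-\mathbb Ef(\mathcal S_{t-1})-\langle\pi_t,\nu_u\rangle|$. Lemma A.1(4) yields

$$e_{t,u}\le\mathbb E\sup_{y\in\mathcal W}|g(y)-\gamma(y)|+2\,\mathbb E\kappa+3\sqrt{\mathbb E\kappa}.\tag{8}$$

For the next two steps, define for $0\le u\le P+h$

$$\bar\alpha_u=\mathbb E\ell(\Lambda,\alpha(a_t)),\qquad\bar\beta_u=\mathbb E\ell(\Lambda,\beta(b_t)),$$

with residuals taken in $\mathcal C_t^u$. Both sequences lie in $[0,L]$. The first is non-increasing and the second is non-decreasing.

*Step 2: the terms involving $\kappa$.* Neither $a_t$ nor $a'_{u+1}$ is used in $\mathcal C_t^u$. By exchangeability, pinning either one gives the same law for the residual of $b_t$. By monotonicity, the residual after pinning $a'_{u+1}$ is at most the residual in $\mathcal C_t^{u+1}$. Hence

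$$\mathbb E\kappa\le\bar\beta_{u+1}-\bar\beta_u .\tag{9}$$

The average of the right side over $u<P$ is at most $L/P$.

*Step 3: concentration of $g$.* Let $D(y)$ be the increase in $f$ when $a'_{u+1},\dots,a'_{u+h}$ are all added to $\mathcal C_t^u$ with weight $y$. Let $\alpha_j$ be the residual of $a'_{u+j}$ in $\mathcal C_t^u$. Let $\alpha_j^-$ be its residual after pinning $a'_{u+1},\dots,a'_{u+j-1}$. Adding the vectors one at a time shows that

$$\sum_j\ell(y,\alpha_j^-)\le D(y)\le\sum_j\ell(y,\alpha_j).$$

By (5), simultaneously for all $y\in\mathcal W$,

$$0\le\sum_j\ell(y,\alpha_j)-D(y)\le X:=\sum_j\big[\ell(\Lambda,\alpha_j)-\ell(\Lambda,\alpha_j^-)\big].$$

Exchanging $a'_{u+j}$ with $a_t$ gives $\mathbb E[\ell(y,\alpha_j)\mid\mathcal G]=g(y)$ and $\mathbb E\ell(\Lambda,\alpha_j)=\bar\alpha_u$. Together with monotonicity, it also gives $\mathbb E\ell(\Lambda,\alpha_j^-)\ge\bar\alpha_{u+h}$. Thus $\mathbb EX\le h(\bar\alpha_u-\bar\alpha_{u+h})$, and

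$$\mathbb E\sup_y|g(y)-\gamma(y)|\le\frac1h\,\mathbb E\sup_y|D(y)-\mathbb ED(y)|+2(\bar\alpha_u-\bar\alpha_{u+h}).\tag{10}$$

The last term averages to at most $2hL/P$ over $u<P$.

By Lemma A.1(3), replacing one vector, replacing one weight, or transposing two of the $a_i$ changes $D(y)$ by at most $CL$. Reveal the $a_i$ and then the weights, one at a time. Under either sampling assumption, the resulting Doob martingale has at most $3N$ increments, each bounded by $CL$. By Azuma's inequality, $D(y)-\mathbb ED(y)$ is sub-Gaussian with variance proxy $CNL^2$.

In the rank model, $y$ takes only two values. In the determinant model, $D(y)=\sum_{j\le h}\log(1+y\theta_j)$, where the $\theta_j\ge0$ are the eigenvalues of a Gram matrix with diagonal entries $\alpha_j\le R$. Jensen's inequality gives $0\le D'(y)\le hR/(1+Ry)$. So $h+1$ points of $[0,R]$, equally spaced in $\log(1+Ry)$, approximate every value of $D$ to within $L$. In both models, the sub-Gaussian maximal inequality gives

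$$\mathbb E\sup_y|D(y)-\mathbb ED(y)|\le CL\sqrt{N\log(2N)}.\tag{11}$$

Combine (8)–(11), and use $L\ge1$ and the concavity of the square root. We obtain

$$\frac1P\sum_{u<P}\sum_{t\le T}e_{t,u}\le CNL\Big(\frac{\sqrt{N\log(2N)}}h+\frac hP+\frac1{\sqrt P}\Big)\le CL\varepsilon_N .$$

Consequently, some $u<P$ satisfies, with $\bar\pi=\bar\pi^{u,\nu_u}$,

$$\big|\mathbb Ef(\mathcal S_T)-\mathbb Ef(\mathcal S_0)-N\langle\bar\pi,\nu_u\rangle\big|\le CL\varepsilon_N.\tag{12}$$

*Step 4: the endpoints.* Removing the pins and restoring the last $N-T$ links shows that $|f(\mathcal S_0)-f(W_0+Z)|\le CPL$. At the other end, $f(\mathcal S_T)\ge f_a+f_b$, with equality if $W_0=0$. By Lemma A.1(3),

$$|\mathbb Ef_b-V_b(\nu_u)|\le CPL,\qquad|\mathbb Ef_a-\mathbb E\psi(w_1,\dots,w_N)|\le PL.$$

Here $\psi$ is the function from the proof of Lemma A.2, and the $w_t\sim\pi_t$ are independent.

It remains to compare these weights with i.i.d. weights $w'_t\sim\bar\pi$. By Lemma A.1(1) and (5), $\psi$ is 1-Lipschitz in each variable $\ell(R,w_t)$. Since $\psi$ is symmetric, we may sort both lists, which gives

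$$|\psi(w)-\psi(w')|\le\int_0^L\big|\#\{t:\ell(R,w_t)>s\}-\#\{t:\ell(R,w'_t)>s\}\big|\,ds .$$

The two counts have equal means, and each has variance at most $N/4$. Hence $|\mathbb E\psi(w)-V_a(\bar\pi)|\le L\sqrt N$. Substituting these estimates into (12) proves the proposition. ∎

### A.4 Proof of Theorems 1 and 2

*Upper bound.* Fix $\nu$, and apply Proposition A.3 with $W_0=0$ and the constant sequence $\nu_u=\nu$. This gives $\mathbb Ef(Z)\le\sup_\pi\Phi(\pi,\nu)+CL\varepsilon_N$. Now take the infimum over $\nu$.

*Lower bound.* Fix any $W_0$, and define $F_u(\nu)=\Gamma(\bar\pi^{u,\nu})$. This is a composition of two order-reversing maps, so it preserves order. Monotonicity also gives $F_{u+1}(\nu)\le_{st}F_u(\nu)$.

Tarski's theorem states that an order-preserving map $F$ of a complete lattice has the fixed point $\sup\{\nu:\nu\le F(\nu)\}$. Let $\nu_u$ be this fixed point for $F_u$. The defining set shrinks as $u$ grows, so $\nu_{u+1}\le_{st}\nu_u$. Proposition A.3 therefore applies to this sequence.

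Since $\nu_u=\Gamma(\bar\pi^{u,\nu_u})$, Lemma A.2 gives, for every $u$,

$$\Phi(\bar\pi^{u,\nu_u},\nu_u)=\sup_\pi\Phi(\pi,\nu_u)\ge\inf_\nu\sup_\pi\Phi(\pi,\nu).$$

Thus $\mathbb Ef(W_0+Z)\ge\inf_\nu\sup_\pi\Phi-CL\varepsilon_N$. This proves Theorem 1 and both estimates in Theorem 2.

*Symmetry of the rank formula.* The remaining claim is an instance of the duality of Toland (1978). By Lemma A.2 and (7), $r_a$ is concave with derivative in $[0,N]$. The same holds for $r_b$, as we see by randomly ordering the $b_i$. Define

$$r_a^*(y)=\max_x\{r_a(x)-Nxy\},\qquad r_b^*(x)=\max_y\{r_b(y)-Nxy\}.$$

Then $r_b(y)=\min_{x\in[0,1]}\{Nxy+r_b^*(x)\}$, with the minimum attained at $x=r_b'(y)/N$. Hence

$$\mathcal R=\min_{x,y\in[0,1]}\{r_a^*(y)+r_b^*(x)+Nxy\}.$$

The same calculation with the families exchanged shows that $\min_x\max_y$ has this value too. ∎

### A.5 Proof of Theorem 3

(a) Apply Theorem 1 with $Q=K$ and with $Q=\Sigma$. The profile $V_a$ is the same in both cases. For $\Sigma$, the other profile is $\mathbb E\log\det(I+vK)$, with a single $v\sim\nu$. It therefore suffices to show that

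$$\mathbb E\varphi(v_1,\dots,v_n)\ge\mathbb E\varphi(v,\dots,v),\qquad\varphi(v_1,\dots,v_n)=\log\det\Big(I+\sum_iv_ib_ib_i^T\Big),$$

where $b_i=K^{1/2}e_i$. This is a case of the rearrangement inequality of Lorentz (1953), and we include the argument.

For $i\ne j$, we have $\partial_i\partial_j\varphi=-\big(b_i^T(I+\sum_lv_lb_lb_l^T)^{-1}b_j\big)^2\le0$. Let $\chi(s,t)$ be $\varphi$ with its first $j$ arguments equal to $s$, the next equal to $t$, and the rest fixed. Then $\partial_s\partial_t\chi\le0$, so

$$\chi(v,v')+\chi(v',v)\ge\chi(v,v)+\chi(v',v').$$

For i.i.d. $v,v'$, this gives $\mathbb E\chi(v,v')\ge\mathbb E\chi(v,v)$. Apply it for $j=1,\dots,n-1$.

(b) After relabeling, the first $k$ rows $u_1^T,\dots,u_k^T$ of $U$ are linearly independent. Condition on $s_{k+1},\dots,s_n$. Then $S^TU=W_0+\sum_{i\le k}s_iu_i^T$ with $W_0$ fixed. In Theorem 2 we have $N=k$ and $r_b(y)=ky$. Choosing $x=1$ shows that $\mathcal R\ge r_a(1)=\mathbb E\operatorname{rank}[s_1,\dots,s_k]$. The last assertion of Theorem 2 completes the proof. ∎

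### A.6 Proof of Theorem 4

The matrix $U^TS$ has the form (1), with $a_i$ a non-zero multiple of $u_{J_i}$ and with $r_b$ given by (2). For $x=z^{m-1}$, the concave function $r_b(y)-mdxy$ is maximized at $y=1-z$, where it equals $d\,h_m(z)$. The $\min_x\max_y$ form of Theorem 2 now gives (3).

Let $\Pi$ be the projection onto the orthogonal complement of a subspace of $\mathbb R^k$ of codimension $c$. Then

$$c=\sum_j\|\Pi u_j\|^2\le M\sum_{j:\,\Pi u_j\ne0}p_j .$$

So a new sample, kept with probability $x$, lowers the codimension of the current span with probability at least $xc/M$. Iterating over the $md$ samples gives

$$r_a(x)\ge k\big(1-(1-x/M)^{md}\big)\ge k\big(1-e^{-mdx/M}\big),$$

which proves (4).

In the clustered case, the first inequality is an equality. The second loses at most $k/M\le1$, because $e^{-Ns}-(1-s)^N\le Ns^2e^{-Ns}\le s$ for $s\in[0,1]$. ∎

### A.7 Proof of Corollary 5

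For $0\preceq\Theta\preceq2I$, we have $Q_\Theta\preceq Q_{2I}$, so the same $R$ is valid for $Q_\Theta$. The determinant lemma gives

$$\log\det(I+S^TQ_\Theta S)-\log\det(I+S^TQ_0S)=\log\det(I+\Theta H_S).$$

By Theorem 1, the expectation of this quantity is within $C\varepsilon_N\log R=Ct^3d$ of $\Psi(\Theta)$.

The matrix $\Theta H_S$ has at most $d$ non-zero eigenvalues, all in $[0,2]$. Since $|\log(1+s)-s+s^2/2|\le s^3/3$ for $s\ge0$, it follows that

$$\Big|\Psi(t\Theta)-t\,\mathbb E\operatorname{tr}(\Theta H_S)+\frac{t^2}2\,\mathbb E\operatorname{tr}\big((\Theta H_S)^2\big)\Big|\le Ct^3d .$$

Dividing by $t$ proves the first claim. For the second, apply this estimate to $\Theta$, $I$ and $\Theta+I$. The linear terms cancel, and the quadratic terms combine to $t^2\,\mathbb E\operatorname{tr}(\Theta H_S^2)$. ∎
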